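# The Price of Participation Knowledge in Serial Data Publishing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bu, Fu, Wong, Chen and Li proposed to protect permanent sensitive values in serial releases by assuming that an adversary knows the presence or absence of at most $K$ individuals. We determine how much this assumption can save. Suppose that $k$ individuals hold a permanent value, all holder sets and participation histories are equally likely, and the mechanism is public. For $K\le k^{1/6}$, $T\ge k^2$ and mild conditions on the population size, keeping the disclosure risk at most $1/\ell$ over $T$ releases without counterfeits costs

$$\Theta\Big(\sqrt{k\cdot\min\{K,\ \ln \ell,\ \log_k T\}}\Big)$$

suppressed values per release. The lower bound holds for every mechanism. When $\ell$ and $T$ are large enough, the optimum is $\sqrt{kK/2}$ to leading order as $K$ grows. It is attained by a new memoryless mechanism that reveals nothing about the holders to any such adversary.

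## 1. INTRODUCTION

A hospital that publishes anonymized records at regular intervals must protect diagnoses that never change. Bu et al. [1] call these *permanent sensitive values*. Their requirement, *$\ell$-scarcity*, is that nobody be linked to such a value with probability above $1/\ell$. They observe that generalization can fail against an adversary who knows who is present in every release. They therefore limit this *participation knowledge* to $K$ individuals. Their method, HD-composition, hides the holders among $\ell-1$ cohorts of decoys, and suppresses nothing while enough replacement decoys are available.

### 1.1 Motivation

Consider eight individuals, two of whom hold a permanent value. Four are present in a release, and the adversary knows that Alice is among them. Let $c$ be the number of holders present.

| | $c=0$ | $c=1$ | $c=2$ |
|---|---|---|---|
| Alice is a holder | 0 | 4/7 | 3/7 |
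| Alice is not | 2/7 | 4/7 | 1/7 |

**Table 1: Distribution of the true count**

The rows of Table 1 differ, so a long series of true counts exposes Alice however the records are grouped. Now suppose that the publisher suppresses both values whenever $c=2$. The published count is then 1 with probability $4/7$ in either row, and 0 otherwise. The count 2 has become a decoy for the count 0, and watching one individual reveals nothing.

An adversary who watches both holders still succeeds, because the published count is the parity of their presence. This suggests that the necessary suppression grows with $K$. We ask how fast it grows and where the growth stops.

### 1.2 Contribution

We answer both questions in the model of Section 2, which has one permanent value, a fixed set of $k$ holders and a uniform prior.

Firstly, we construct a mechanism that uses *counts* as decoys. It suppresses about $\sqrt{kK/2}$ values per release and keeps every adversary's posterior equal to the prior forever. Its cost does not depend on $\ell$.

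Secondly, we prove that this cost is optimal for large $\ell$ and $T$, including the leading constant. Scarcity allows releases to depend heavily on the holders, so bounds for exact independence do not apply. Our argument combines the correlations seen by all the adversaries.

Thirdly, we find the order of the optimum jointly in $K$, $\ell$ and $T$. In a long series, limiting participation knowledge saves more than a constant factor exactly when $K=o(\log\ell)$.

Section 2 states the problem and the main theorem. Sections 3 and 4 prove the upper and lower bounds. Section 5 discusses related work, and Section 6 concludes.

## 2. PROBLEM DEFINITION

There are $n$ individuals. A set $S\subseteq[n]$ of $k$ *holders* has the permanent value $s$. At time $t=1,\dots,T$, the individuals in $A_t\subseteq[n]$ are present. Put $x_{t,i}=1$ if $i\in A_t$ and $x_{t,i}=-1$ otherwise. The microdata contain $N_t=|A_t|$ records, of which $c_t=|S\cap A_t|$ carry $s$. Transient values are not modeled.

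We adopt the random worlds assumption: $n$ and $k$ are public, and all tuples $(S,A_1,\dots,A_T)$ are equally likely.

DEFINITION 1 (MECHANISM). *A mechanism is a public randomized map from $(S,A_1,\dots,A_T)$ to a series of $T$ tables. Let $y_t$ be the number of occurrences of $s$ in table $t$. The mechanism is **counterfeit-free** if always $y_t\le c_t$. Its **suppression** is $\frac1T\sum_t\mathbb E(c_t-y_t)_+$.*

DEFINITION 2 (SCARCITY). *At time $t$, the view of adversary $J\subseteq[n]$ consists of the first $t$ tables and the bits $x_{t',j}$ with $t'\le t$ and $j\in J$. A **breach** occurs if, at some time, $\Pr[i\in S\mid\text{view of }J]>1/\ell$ for some $i$ and some $J$ with $|J|\le K$. A mechanism is **$(\ell,K,\delta)$-scarce** if a breach has probability at most $\delta$.*

The case $\delta=0$ is $\ell$-scarcity with risk read as a posterior probability. In [1], the risk concerns being a holder *and* being present at a given time. Our upper bounds also bound that risk. Our lower bounds use only breaches with $i\in J$, where the two notions agree unless $i$ is never present. The probability that anyone is never present is at most $n2^{-T}$, which can be absorbed into $\delta$.

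DEFINITION 3 (PROBLEM). *Determine $\mathrm{OPT}_\delta$, the infimum of the suppression over counterfeit-free $(\ell,K,\delta)$-scarce mechanisms.*

Our lower bounds allow tables with arbitrary further content. Our mechanisms publish $N_t$ records in a single anonymized group, $y_t$ of them carrying $s$. Thus $\mathrm{OPT}_\delta$ measures the loss that no amount of generalization can avoid.

ASSUMPTION 1. *Throughout, $k$ exceeds a sufficiently large absolute constant, $\ell\ge2$ is an integer, and*

$$1\le K\le k^{1/6},\qquad 2\ell k\le n\le \exp(k^{1/6}),\qquad T\ge k^2,\qquad 0\le\delta\le 1/k.$$

All implied constants are absolute.

THEOREM 1. *Under Assumption 1, let*
$$\Delta=\min\{K,\ln\ell,\log_kT\},\qquad \Delta'=\min\{K,\log_3\ell,\log_kT\}.$$

*(a) $\mathrm{OPT}_\delta=\Theta(\sqrt{k\Delta})$.*

*(b) If $\ell\ge K^23^K$ and $T\ge k^{K+1}$, then*
$$\mathrm{OPT}_\delta=\sqrt{kK/2}\pm O\big(\sqrt{k\ln(K+1)}\big).$$

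*(c) If $\Delta\to\infty$, $K=k^{o(1)}$ and $\delta\ge e^{-k}$, then*
$$(1-o(1))\sqrt{k\Delta'/2}\le \mathrm{OPT}_\delta\le(1+o(1))\sqrt{k\Delta/2}.$$

The leading terms in (c) coincide unless $\log_3\ell$ is the smallest term of $\Delta'$. They always differ by a factor of at most $\sqrt{\ln3}<1.05$.

## 3. COUNT DECOYS

Given $S$ and $N_t=N$, the count $c_t$ has a hypergeometric law $\pi$ with mean $\mu=kN/n$. This law does not depend on $S$. We seek an output $y\le c$ such that conditioning on $y$ preserves the first $d$ moments of $c$. In this section $1\le d\le K$.

### 3.1 Rare Counts

A small count forces a small output, so it needs decoys among the ordinary counts. The next two lemmas show that the ordinary counts have enough weight to supply them. The first is a version of the Mhaskar–Saff range inequality [2], which we prove in the form needed.

LEMMA 1. *Let $h$ be a real polynomial of degree at most $d$. Put $\Psi(z)=|h(z)|e^{-z^2/2}$ and $I=\int_{\mathbb R}\Psi$. Then for every real $z$,*
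$$\Psi(z)\le (d+1)^{3/2}\exp\!\Big(-\tfrac12\big(|z|-\sqrt{2d+2}\big)_+^2\Big)\,I.$$

**Proof**: For $u=(u_0,\dots,u_d)$ let $V(u)=\prod_{i<j}|u_i-u_j|$. Lagrange interpolation gives
$$|h(z)|V(u)\le\sum_i|h(u_i)|\,V(u\text{ with }u_i\text{ replaced by }z).$$
Multiply by $e^{-z^2/2}\prod_ie^{-u_i^2/2}$ and integrate over $u$. We obtain $\Psi(z)\le\rho(z)I$, where $\rho$ is the sum of the $d+1$ marginals of the probability density proportional to $V(u)\prod_ie^{-u_i^2/2}$.

That density is the eigenvalue law of a real symmetric matrix $X$ of order $d+1$ with density proportional to $e^{-\operatorname{tr}X^2/2}$. The largest eigenvalue has mean at most $\sqrt{2d+2}$ and is 1-Lipschitz in the Frobenius norm [3]. By Gaussian concentration, for $a\ge0$,
$$\mathbb E e^{a\lambda_{\max}(X)}\le e^{a\sqrt{2d+2}+a^2/2}.$$

Write $X=X_0+\zeta\,\mathrm{Id}$, where $X_0$ is traceless and $\zeta\sim N(0,\frac1{d+1})$ is independent of $X_0$. Completing the square shows that the density of $\zeta$ at $w$ is at most $\sqrt{d+1}\,e^{-aw}\,\mathbb Ee^{a\zeta}$. Conditioning on $X_0$ therefore gives
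$$\rho(z)\le\sqrt{d+1}\,e^{-az}\,\mathbb E\sum_ie^{a\lambda_i(X)}\le(d+1)^{3/2}e^{-a(z-\sqrt{2d+2})+a^2/2}.$$
Take $a=(z-\sqrt{2d+2})_+$ and note that $\rho$ is even. ■

Call $N$ *balanced* if $|N-n/2|\le nk^{-1/3}$. In that case $\pi$ is positive on all of $\{0,\dots,k\}$.

LEMMA 2. *For balanced $N$, there are an integer $y_0\in[0,k]$ and numbers $\varepsilon_a\ge k^{-2}$, indexed by the integers $0\le a<y_0$, such that*
$$y_0\ge\mu-\sqrt{kd/2}-O\big(\sqrt{k\ln(d+1)}\big),$$
$$\sum_a\varepsilon_a\le\tfrac1{10},\qquad\sum_a\varepsilon_a(y_0-a)=O(\sqrt k),$$
*and every polynomial $h$ of degree at most $d$ satisfies*
$$\pi(a)|h(a)|\le\varepsilon_a\sum_{c\ge y_0}\pi(c)|h(c)|.\tag{1}$$

**Proof**: We first compare $\pi$ with a Gaussian. Let $c^*=\lfloor (k+1)(N+1)/(n+2)\rfloor$. This is a mode of $\pi$, and $|c^*-\mu|\le1$. Put
$$v^2=\frac{(k+1)(n-k+1)}{4(n+2)}\in\Big[\frac k8,\frac{k+1}4\Big],\qquad z_c=\frac{c-c^*}v.$$
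We have $\ln(\pi(c+1)/\pi(c))=\phi(c)$, where
$$\phi(u)=\ln\frac{(k-u)(N-u)}{(u+1)(n-k-N+u+1)},$$
$$-\phi'(u)=\Big(\frac1{k-u}+\frac1{u+1}\Big)+\Big(\frac1{N-u}+\frac1{n-k-N+u+1}\Big).$$
Apply the identity $\frac1p+\frac1q=\frac4{p+q}\big(1-(\frac{p-q}{p+q})^2\big)^{-1}$ to both brackets. It gives $-\phi'\ge v^{-2}$ on $[0,k-1]$. It also gives $-\phi'(u)=(1+O(k^{-2/3}))v^{-2}$ for $|u-c^*|\le k^{2/3}+1$.

The function $\phi$ has a zero in $[c^*-1,c^*]$. Sum its values outward from the mode. With $j=|c-c^*|$, we find that $\ln(\pi(c^*)/\pi(c))$ is at least $j(j-1)/(2v^2)$. For $j\le k^{2/3}$ it is at most $(1+O(k^{-2/3}))j(j+1)/(2v^2)$. Hence, for an absolute constant $C$,
$$\begin{aligned}\pi(c)&\le C\,\pi(c^*)e^{-z_c^2/2}&&\text{for all }c,\\ \pi(c)&\ge C^{-1}\pi(c^*)e^{-z_c^2/2}&&\text{if }|z_c|\le k^{1/6}.\end{aligned}\tag{2}$$

Let $b=B\sqrt{\ln(d+1)}$ for a large absolute constant $B$, and put
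$$\theta=\frac{\lceil v(\sqrt{2d+2}+b)\rceil}{v},\qquad y_0=c^*-v\theta.$$
Then $\theta\le k^{1/6}$, and $y_0$ satisfies the stated bounds.

Regard $h$ as a polynomial in $z$, and define $\Psi$ and $I$ as in Lemma 1. That lemma gives $\int_{|z|>\theta}\Psi\le I/4$ when $B$ is large. If $h\ne0$, the function $h(z)e^{-z^2/2}$ has at most $d+1$ critical points. So the total variation of $\Psi$ is at most $2(d+2)(d+1)^{3/2}I$. This is at most $vI/4$, because $d\le k^{1/6}$. Comparing the integral with its Riemann sum of mesh $1/v$ gives $\sum_{|z_c|\le\theta}\Psi(z_c)\ge vI/2$. By (2),
$$\sum_{c\ge y_0}\pi(c)|h(z_c)|\ge\frac{\pi(c^*)\,vI}{2C}.$$

For $a=y_0-i$ with $i\ge1$, we have $|z_a|-\sqrt{2d+2}\ge b+i/v$. By (2) and Lemma 1,
$$\pi(a)|h(z_a)|\le C\pi(c^*)(d+1)^{3/2}e^{-b^2/2}e^{-i^2/(2v^2)}I.$$
Choose $B$ so that $2C^2(d+1)^{3/2}e^{-b^2/2}\le1/20$ for all $d\ge1$. Then (1) holds with
$$\varepsilon_a=\frac{e^{-i^2/(2v^2)}}{20v}+k^{-2}.$$
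Summing over $i\ge1$ gives the two remaining bounds. ■

### 3.2 Anonymization Step

LEMMA 3. *For balanced $N$, there is a randomized rule $p(y\mid c)$ with outputs in $\{0,\dots,y_0\}$ that always has $y\le c$. When $c\sim\pi$, its output law $Q_N$ satisfies $Q_N(y)\ge k^{-2}$ for all these outputs, and $\mathbb Ey\ge y_0-O(\sqrt k)$. Moreover,*
$$\sum_c\pi(c)\,p(y\mid c)\,h(c)=Q_N(y)\,\mathbb E_\pi h\qquad\text{whenever }\deg h\le d.\tag{3}$$

**Proof**: Fix $a<y_0$. By (1), the functional $h\mapsto\pi(a)h(a)$ has norm at most $\varepsilon_a$ on a subspace of $L^1(\{y_0,\dots,k\},\pi)$. By the Hahn–Banach theorem, there is a function $g_a$ with $|g_a|\le\varepsilon_a$ and
$$\sum_{c\ge y_0}\pi(c)g_a(c)h(c)=\pi(a)h(a)\qquad(\deg h\le d).$$
It can be found by a linear program with at most $k+1$ variables. Put $g=\sum_ag_a$. Then $|g|\le1/10$ and
$$\sum_{c\ge y_0}\pi(c)(1+g(c))h(c)=\mathbb E_\pi h.$$

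The rule has two cases.

- If $c<y_0$, output $c$.
- If $c\ge y_0$, output each $a<y_0$ with probability $2\varepsilon_a(1+g(c))-g_a(c)$. With the remaining probability, output $y_0$.

The probability assigned to $a$ in the second case lies in $[0.8\varepsilon_a,3.2\varepsilon_a]$, so the rule is valid. For $y=a<y_0$, the left side of (3) is
$$\pi(a)h(a)+2\varepsilon_a\mathbb E_\pi h-\pi(a)h(a).$$
Thus (3) holds with $Q_N(a)=2\varepsilon_a$. Subtracting these identities from $\mathbb E_\pi h$ gives (3) for $y_0$, with $Q_N(y_0)\ge0.8$. Finally, $\mathbb Ey=y_0-2\sum_a\varepsilon_a(y_0-a)$. ■

The mechanism $\mathcal M_d$ applies this rule with fresh randomness whenever $N_t$ is balanced. Otherwise it outputs $y_t=0$, and we set $Q_{N_t}(0)=1$. It reads only the current pair $(N_t,c_t)$.

By Hoeffding's inequality [4], $N_t$ is unbalanced with probability at most $2e^{-2k^{1/3}}$. So $\mathcal M_d$ is counterfeit-free, and its suppression is at most
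$$\sqrt{kd/2}+O\big(\sqrt{k\ln(d+1)}\big).\tag{4}$$

### 3.3 Privacy Guarantee

THEOREM 2. *Under $\mathcal M_K$, the view of each adversary $J$ with $|J|\le K$ is independent of $S$. In particular, $\mathcal M_K$ is $(\ell,K,0)$-scarce for every $T$.*

**Proof**: Fix $S$, $J$, a release with balanced $N$, and a participation pattern $x_J$. Let $a_1,a_2,a_3,a_4$ count the members of $J$ who are, respectively, present holders, absent holders, present non-holders and absent non-holders. Writing $(u)_a$ for the falling factorial,
$$\Pr[x_J\mid c,N,S]=\frac{(c)_{a_1}(k-c)_{a_2}}{(k)_{a_1+a_2}}\cdot\frac{(N-c)_{a_3}(n-k-N+c)_{a_4}}{(n-k)_{a_3+a_4}}.\tag{5}$$
Divide this by $\Pr[x_J\mid N]=(N)_{a_1+a_3}(n-N)_{a_2+a_4}/(n)_{|J|}$ and call the result $\Lambda(c)$. It is a polynomial of degree at most $K$ with $\mathbb E_\pi\Lambda=1$. Bayes' rule gives
$$\Pr[y\mid N,x_J,S]=\sum_c\pi(c)\,p(y\mid c)\,\Lambda(c).\tag{6}$$
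By (3), this equals $Q_N(y)$. The same conclusion is immediate for unbalanced $N$.

The law of $(N,x_J)$ does not depend on $S$, and different releases are independent given $S$. Hence the whole view is independent of $S$, and every posterior equals $k/n\le1/\ell$. ■

### 3.4 Refinement for Shorter Series

If $d<K$, then $\mathcal M_d$ may leak information, but only slowly.

THEOREM 3. *Let $\xi=6k^2(3K/\sqrt k)^{d+1}$. If $T\xi\le1/10$, then $\mathcal M_d$ is $(\ell,K,0)$-scarce. If $T\xi^2\le k^{-2}$, it is $(\ell,K,e^{-k})$-scarce.*

**Proof**: Let $N$ be balanced. At $c=\mu$, every linear factor in the numerator of (5) is at least $k/3$. Hence
$$\Lambda(c)=\Lambda(\mu)\prod_{i\le|J|}(1+u_i(c-\mu)),\qquad|u_i|\le3/k.$$
Replacing all falling factorials by powers turns $\Lambda(\mu)$ into 1, and changes it by a factor $e^{O(K^2/k)}$. So $\Lambda(\mu)\le2$.

Let $\Lambda_d$ be the Taylor polynomial of $\Lambda$ of degree $d$ at $\mu$. Then
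$$|\Lambda-\Lambda_d|\le2\sum_{i>d}\frac{(3K|c-\mu|/k)^i}{i!}\le2\Big(\frac{3K}{\sqrt k}\Big)^{d+1}e^{|c-\mu|/\sqrt k}.$$
Hoeffding's bound $\mathbb E_\pi e^{a(c-\mu)}\le e^{a^2k/8}$ for sampling without replacement [4] gives $\mathbb E_\pi e^{|c-\mu|/\sqrt k}\le3$. By (3) and (6),
$$\Pr[y\mid N,x_J,S]-Q_N(y)=\mathbb E_\pi\big[(p(y\mid c)-Q_N(y))(\Lambda-\Lambda_d)\big].$$
Since $Q_N(y)\ge k^{-2}$, it follows that
$$\Pr[y_t\mid N_t,x_{t,J},S]=(1+e_t(S))\,Q_{N_t}(y_t),\qquad|e_t(S)|\le\xi.$$
For unbalanced $N_t$ this holds with $e_t(S)=0$.

At time $t$, the posterior of a candidate set $S$ is proportional to $L_t(S)=\prod_{t'\le t}(1+e_{t'}(S))$. Suppose that $|\ln L_t(S)|\le1/4$ for all candidates. Then each individual has posterior at most $e^{1/2}k/n\le1/\ell$. This is always the case if $T\xi\le1/10$.

For the second claim, condition on the true holder set $S_0$, and fix $J$ and a candidate $S$. Given $N_t$ and $x_{t,J}$, the variable $e_t(S)$ has mean zero under $Q_{N_t}$. Under the true law $(1+e_t(S_0))Q_{N_t}$, its mean is therefore at most $\xi^2$ in absolute value. So the terms $\ln(1+e_t(S))$ are independent, are bounded by $2\xi$, and have means bounded by $2\xi^2$.

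By the maximal form of Hoeffding's inequality,
$$\Pr\big[\max_t|\ln L_t(S)|>\tfrac15+2k^{-2}\big]\le2e^{-1/(200T\xi^2)}\le2e^{-k^2/200}.$$
There are at most $n^{2k}\le\exp(2k^{7/6})$ pairs $(J,S)$. A union bound completes the proof. ■

### 3.5 Cohorts

For small $\ell$ we use the cohorts of [1]. We claim no novelty for this step.

LEMMA 4. $\mathrm{OPT}_0\le\sqrt{(k\ln\ell)/2}$.

**Proof**: Extend $S$ uniformly at random to a family of $\ell$ disjoint $k$-sets. At each time, publish the smallest number present in any of these sets. Every view is determined by the unordered family and all the $A_t$. Given these, $S$ is uniform in the family, so all posteriors are at most $1/\ell$.

Each of the $\ell$ counts is $\mathrm{Bin}(k,1/2)$, hence subgaussian with variance proxy $k/4$. Their minimum therefore has mean at least $k/2-\sqrt{(k\ln\ell)/2}$. ■

## 4. LOWER BOUNDS

Fix any $(\ell,K,\delta)$-scarce mechanism. It may see all future data, and for now it may use counterfeits. Put $\sigma=\sqrt k/2$ and
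$$Z_t=\frac{c_t-k/2}\sigma=\frac1{\sqrt k}\sum_{i\in S}x_{t,i},\qquad W_t=\frac{y_t-k/2}\sigma.$$
The $Z_t$ are independent copies of a standardized binomial variable $Z$. We write $\bar{\mathbb E}$ for an expectation that also averages over $t\in[T]$.

### 4.1 Scarcity Bounds Correlation

Let $\chi_J(x)=\prod_{i\in J}x_i$. We use the restricted isometry theorem for bounded orthonormal systems [5, Theorem 12.31] in the following form.

*Take $D$ distinct characters $\chi_J$ and $T$ independent uniform points $x_t$, and let $\Phi=(\chi_J(x_t)/\sqrt T)_{t,J}$. If $T\ge C_0b\ln^4D$, then with probability at least $1-D^{-\ln^3D}$, every submatrix formed by at most $b$ columns of $\Phi$ has squared operator norm at most $1.01$. Here $C_0$ is an absolute constant.*

LEMMA 5. *Let $1\le d\le K$ and $2\le\ell'\le\ell$ be integers with*
$$T\ge200\,C_0\,\ell'\,(ek/d)^d(d\ln n)^4.\tag{7}$$
*Let $f_1,\dots,f_T\in[-1,1]$ be functions of the published series. Let $h$ be a polynomial of degree at most $d$ with $\mathbb Eh(Z)=0$ and $\mathbb Eh(Z)^2=\nu$. Then*
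$$\big|\bar{\mathbb E}f_th(Z_t)\big|\le\sqrt{1.03\,\nu/\ell'}+\sqrt{\delta\big((\mathbb E|h(Z)|)^2+\nu/T\big)}.$$

**Proof**: Let $J$ range over the nonempty subsets of $[n]$ of size at most $d$. Their number $D$ lies between $n$ and $n^d$. The number contained in $S$ is $M\le(ek/d)^d$. Define
$$F_J=\frac1T\sum_tf_t\chi_J(x_t).$$
Adversary $J$ can compute $F_J$ from its view. Call $J$ *heavy* if $F_J^2\ge1/(100\ell'M)$.

Apply the quoted theorem with $b=200\ell'M$. We have $F=\Phi^{\mathsf T}f/\sqrt T$ and $\|f\|_2\le\sqrt T$. On the event in that theorem, any $b$ or fewer sets therefore satisfy $\sum F_J^2\le1.01$, however $f$ depends on $\Phi$. There are then fewer than $b$ heavy sets, since $b$ of them would contribute at least 2. Off that event, the sum over all sets is at most $D$. Hence
$$\mathbb E\sum_{J\text{ heavy}}F_J^2\le1.01+D^{1-\ln^3D}\le1.02.$$

Let $G_J$ be the event that the final view of $J$ gives every $i\in J$ posterior at most $1/\ell'$. Let $G=\bigcap_JG_J$, so that $\Pr[G]\ge1-\delta$. The view of $J$ determines both $F_J$ and $G_J$. On $G_J$, it gives the event $J\subseteq S$ conditional probability at most $1/\ell'$. Conditioning on this view,
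$$\mathbb E\big[\mathbf 1_G\mathbf 1_{J\subseteq S}\mathbf 1_{J\text{ heavy}}F_J^2\big]\le\mathbb E\big[\mathbf 1_{G_J}\mathbf 1_{J\subseteq S}\mathbf 1_{J\text{ heavy}}F_J^2\big]\le\frac1{\ell'}\mathbb E\big[\mathbf 1_{J\text{ heavy}}F_J^2\big].$$
The subsets of $S$ that are not heavy contribute at most $0.01/\ell'$ in total. Summing over $J$ gives
$$\mathbb E\Big[\mathbf 1_G\sum_{J\subseteq S}F_J^2\Big]\le\frac{1.03}{\ell'}.\tag{8}$$

Given $S$, expand $h(Z_t)=\sum_{J\subseteq S}\hat h_J\chi_J(x_t)$, where $\sum\hat h_J^2=\nu$. Then
$$\frac1T\sum_tf_th(Z_t)=\sum_{J\subseteq S}\hat h_JF_J.$$
On $G$, Cauchy–Schwarz and (8) give the first term of the bound. Off $G$, bound the left side in absolute value by $\frac1T\sum_t|h(Z_t)|$. This average has second moment at most $(\mathbb E|h(Z)|)^2+\nu/T$, so Cauchy–Schwarz gives the second term. ■

### 4.2 Failure of Exact Counts

THEOREM 4. *Under Assumption 1, even for $K=1$ and $\ell=2$, every $(\ell,K,\delta)$-scarce mechanism has $\bar{\mathbb E}|c_t-y_t|\ge\sqrt k/60$.*

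**Proof**: Let $f_t=1$ if $W_t\ge0$, and $f_t=-1$ otherwise. Apply Lemma 5 with $d=1$, $\ell'=2$ and $h(z)=z$. Condition (7) holds because $\ln^4n\le k^{2/3}$ and $T\ge k^2$. For large $k$ we obtain $\bar{\mathbb E}f_tZ_t\le0.72$, while $\mathbb E|Z|\ge0.79$.

Pointwise, $|Z_t-W_t|\ge(|Z_t|-f_tZ_t)/2$. Hence $\bar{\mathbb E}|c_t-y_t|\ge0.035\,\sigma\ge\sqrt k/60$. ■

HD-composition publishes true totals whenever its buddy abundance assumption holds. By Theorem 4, a counterfeit-free mechanism that publishes true totals with probability at least $1-1/k$ is not scarce in our sense. The analysis in [1] gives equal weight to pairs consisting of a cohort formation series and a table series. We make no claim about that count.

### 4.3 The Cost of Larger Knowledge

THEOREM 5. *Under Assumption 1, let $m\ge1$ be an integer with $2m\le K$, $m^29^m\le\ell$ and $k^{2m+1}\le T$. Suppose that an $(\ell,K,\delta)$-scarce mechanism satisfies $\mathbb E[(y_t-c_t)_+\mid S,A_1,\dots,A_T]\le\beta$ for every input and every $t$. Then its suppression is at least*
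$$\sqrt{km}-5\sqrt k-\beta.$$

**Proof**: We reweight the releases by a nonnegative polynomial that favors small counts.

Let $P_j$ be the orthonormal Krawtchouk polynomials, defined by $P_j(Z_t)=\binom kj^{-1/2}\sum_{J\subseteq S,|J|=j}\chi_J(x_t)$. They satisfy
$$ZP_j=\alpha_{j+1}P_{j+1}+\alpha_jP_{j-1},\qquad\alpha_j=\sqrt{j(k-j+1)/k}.$$
With $w=\lceil\sqrt m\,\rceil$, put
$$r=\frac1{\sqrt w}\sum_{j=m-w+1}^m(-1)^jP_j,\qquad q=r^2.$$
Then $q\ge0$, $\deg q=2m$ and $\mathbb Eq(Z)=1$. The recurrence gives
$$-\mathbb EZq(Z)=\frac2w\sum_{j=m-w+2}^m\alpha_j\ge2\sqrt m\Big(1-\frac1{\sqrt m}\Big)^2\Big(1-\frac mk\Big)\ge2\sqrt m-5,\tag{9}$$
$$\mathbb EZ^2q(Z)=\|Zr\|_2^2\le4(m+1).\tag{10}$$
Bonami's lemma [6, Chapter 9] states that $\mathbb Er^4\le9^m(\mathbb Er^2)^2$ for polynomials of degree $m$ in uniform signs. Thus $\mathbb Eq(Z)^2\le9^m$.

Let $[u]$ denote $u$ clipped to $[-m,m]$. Apply Lemma 5 with $d=2m$, $\ell'=m^29^m$, $f_t=[W_t]/m$ and $h=q-1$. Condition (7) holds because $m^6(3e/(2m))^{2m}$ is bounded and $\ln^4n\le k^{2/3}$. Since $\nu\le9^m\le T$ and $\mathbb E|h(Z)|\le2$,
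$$\big|\bar{\mathbb E}\,[W_t]\,(q(Z_t)-1)\big|\le\sqrt{1.03}+m\sqrt{5/k}\le2.\tag{11}$$

Clipping is monotone and 1-Lipschitz, and $[z]\le z+z^2/(4m)$. Therefore
$$[W_t]\le Z_t+\frac{Z_t^2}{4m}+(W_t-Z_t)_+.$$
Multiply by $q(Z_t)$, which is nonnegative and depends only on the input. By (9), (10) and the hypothesis on $\beta$,
$$\bar{\mathbb E}\,[W_t]\,q(Z_t)\le-2\sqrt m+7+\beta/\sigma.$$
By (11), the clipped output $[W_t]$ has average at most $-2\sqrt m+9+\beta/\sigma$.

Finally, $(Z_t-W_t)_+\ge[Z_t]-[W_t]$, and $[Z_t]$ has mean zero by symmetry. So the suppression is at least $\sigma(2\sqrt m-9)-\beta$, which implies the claim. ■

### 4.4 Combining the Bounds

**Proof of Theorem 1**: For the lower bounds, let $m\ge0$ be the largest integer satisfying the three inequalities in Theorem 5. Since $m+1$ violates one of them,
$$\Delta'\le2m+3+2\log_3(m+1).$$
Theorem 5 with $\beta=0$ now gives the lower bound in (c). It also gives the lower bound in (a) when $\Delta$ exceeds a large constant. Theorem 4 covers smaller $\Delta$. For (b), take $m=\lfloor K/2\rfloor$. The lower bound in (b) is trivial when $K=1$.

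For the upper bounds, Theorem 2 and (4) give (b). They also give (a) and (c) when $\Delta=K$. Lemma 4 handles $\Delta=\ln\ell$.

It remains to treat $\Delta=\log_kT$. Since $3K/\sqrt k\le k^{-1/4}$, some $d=O(\log_kT)$ satisfies the first condition of Theorem 3. With (4), this proves (a). Under the hypotheses of (c), the second condition holds for
$$d=\Big\lceil\frac{\ln(36k^6T)}{\ln(k/(9K^2))}\Big\rceil=(1+o(1))\log_kT,$$
and (4) proves (c). If either choice of $d$ exceeds $K$, use $\mathcal M_K$ instead. ■

## 5. RELATED WORK

Earlier work falls into three groups. The first concerns anonymized tables. Xiao and Tao [7] use counterfeits in serial publishing. Wong et al. [8] study adversaries who know the algorithm, and Ganta et al. [9] study attacks that combine releases. Permanent values, scarcity, cohorts and the parameter $K$ come from [1], which examines the cost of $K$ experimentally. We know of no earlier tight bound in terms of $K$.

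The second group concerns inference from counts. Reconstruction attacks [10] give square-root error bounds when the adversary knows the queried sets in full. Statistical disclosure attacks [11] and tracing attacks [12, 13] correlate outputs with one individual's data. Theorem 4 is an argument of this familiar kind, whereas Theorem 5 needs correlations of growing order. Furon and Pérez-Freire [14] study optimal collusion strategies against single and joint tracing decoders. Lower bounds for continual differential privacy [15] use a different requirement, which protects against knowledge of all other records. Noiseless privacy [16] and statistical privacy [17] exploit the adversary's uncertainty, as we do, and give upper bounds under composition.

The third group concerns limited independence. Rassouli et al. [18] construct outputs independent of each single sample by linear programming, and Raviv and Goldfeld [19] extend the notion to subsets. Theorem 2 uses this idea, conditionally on the number of records. The connection between limited independence, moments and orthogonal polynomials is classical. It underlies Tietäväinen's covering radius bound [20] and later work on the Hamming weight of $d$-wise independent distributions [21, 22, 23]. Our test polynomial comes from that tradition. Those results concern a single distribution with limited independence. Lemma 3 decomposes the entire count distribution into moment-matching parts at asymptotically optimal cost. Lemma 5 makes the polynomial method available when only posterior probabilities are bounded.

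## 6. CONCLUSIONS

Under the uniform prior and Assumption 1, the suppression needed for scarcity is governed by the smallest of $K$, $\ln\ell$ and $\log_kT$. Count decoys are order-optimal when the first or third is smallest, and cohorts are order-optimal when the second is.

Our bounds leave two gaps in the leading constant. One is a factor below 1.05 when $\ell$ is the limiting parameter. The other arises when $T$ is limiting and no breach at all is allowed. The results are asymptotic, and we have not tuned them for small tables. It would also be useful to treat participation that is correlated over time and holder sets that grow.
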